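# Near-tight delay bounds for distributed zeroth-order online optimization with bounded multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the cost of communication delays in distributed online convex optimization with coupled constraints and two-point bandit feedback. Information crosses the network in $\tau$ iterations, the optimal strategies have path length at most a known $P\ge1$, and the optimal multipliers are uniformly bounded. An algorithm with unrestricted computation and message size is shown to achieve expected dynamic regret and constraint violation of order $\tau\sqrt P+\tau^{3/4}P$. The omitted factor is polynomial in the dimension, the number of constraints, and the logarithm of the horizon $T$. Two-agent examples show that this rate is optimal up to such a factor when $T\ge\tau^{3/2}P$ and the dimension and number of constraints are at least of order $\log\tau$. If agents instead observe their entire functions, the optimal rate for $T\ge\tau P$ is $\tau\sqrt P+\tau^{1/2}P$ in the same sense. Thus, bandit feedback changes the exponent of the delay.

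## 1 | INTRODUCTION

Distributed optimization allows the agents of a networked system, such as the generators of a power grid, to minimize a total cost using local data. In the online version, these data change at every iteration. Performance is measured by the dynamic regret against each iteration's optimal strategy and by the accumulated violation of the coupling constraints. Primal-dual methods for this setting were developed in [2, 3].

When gradients are unavailable, agents must work with function values. With two-point feedback and no delays, Yi et al. [4] obtained static regret $O(T^{\max\{\kappa,1-\kappa\}})$ and violation $O(T^{1-\kappa/2})$ for $\kappa\in(0,1)$. For a single decision maker with full constraint feedback, bounds of order $\sqrt{TP}$ are known, where $P$ bounds the path length [5]. Bounds without a power of $T$ are known for problems without functional constraints. They require full information, smooth costs with vanishing gradients at the minimizers [6], or gradient feedback with a fixed minimizer [7].

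Delays are a second obstacle. A feedback delay $\tau$ multiplies the optimal static regret by $\sqrt\tau$ [8], and related results cover constraints [9] and networks [10]. Inoue, Hayashi, and Takai [1] combined communication delays with two-point feedback. They state the bounds
$$O(T^{1/2+2c}+V_T)\quad\text{and}\quad O(T^{1-c/2}+V_T^{1/2}T^{(1-c)/2})$$
on regret and violation, where $c\in(0,1/4)$ and $V_T$ is a weighted path length that dominates the ordinary one. They give no lower bound, and their analysis does not reveal whether the two obstacles interact.

We show that they do. The following statements assume bounded multipliers and omit factors polynomial in the dimension, the number of constraints, and $\log T$.

- Two-point feedback suffices for regret and violation $\tau\sqrt P+\tau^{3/4}P$. No power of $T$ remains, and no smoothness is needed.
- This rate cannot be improved when $T\ge\tau^{3/2}P$, even with polynomially many value and subgradient queries per iteration. The example uses logarithmically many variables and constraints.
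- With full information, the optimal rate for $T\ge\tau P$ is $\tau\sqrt P+\tau^{1/2}P$.

For example, if $\tau=P=T^{1/3}$, the optimal rate is $T^{7/12}$ with bandit feedback and $T^{1/2}$ with full information. Both $\sqrt{TP}$ and the cost $\tau P$ of replaying delayed optimal strategies equal $T^{2/3}$.

Our upper bounds need more than [1] assumes. The multipliers must be bounded uniformly in time, and Proposition 1 shows that regret of order $\sqrt T$ is otherwise unavoidable. The agents also know $T$, $\tau$, and $P$, share a random seed, and have unrestricted computation and message size. The algorithm establishes what is achievable and is not claimed to be practical.

Several tools come from earlier work. We use a smoothed version of Sellke's functional Steiner point [11], analysed through density ratios [12] and monotonicity [13]. The local correction uses parameter-free learning and the constraint reduction of [14]. Gaussian curvature estimates appear in [15], exponential penalties in [16], and interleaved copies in [8]. The examples draw on the variation of bounded martingales [17] and on the wall functions of [18].

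Section 2 formulates the problem, and Section 3 presents the algorithm. Section 4 gives the upper bounds, Section 5 gives the matching examples, and Section 6 concludes.

## 2 | PROBLEM FORMULATION

### 2.1 | Notations

The Euclidean norm is $\|\cdot\|$, and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. Inequalities, $|\cdot|$, and $[\cdot]_+$ act componentwise on vectors. The notation $\tilde O(\cdot)$ hides a factor $C(nm\log T)^C$, where $C$ is an absolute constant, $n$ is the total dimension, $m$ is the number of constraints, and $T\ge3$.

### 2.2 | Multiagent system

At iteration $k\in\{1,\dots,T\}$, agent $i\in\{1,\dots,N\}$ chooses a point of $\mathcal X_i\subset\mathbb R^{n_i}$. It then receives feedback on its cost $f_{i,k}:\mathcal X_i\to\mathbb R$ and constraint function $g_{i,k}:\mathcal X_i\to\mathbb R^m$. Put $\mathcal X=\prod_i\mathcal X_i$ and $n=\sum_i n_i$.

**Assumption 1.** Whatever an agent knows at the end of iteration $k$ can be used by all agents from iteration $k+\tau$ onwards, where $1\le\tau\le T$.

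In [1], the graphs are uniformly strongly connected with period $B$, and delays are less than $\mu$. Forwarding messages then informs a new agent every $2B+\mu$ iterations, so $\tau\le N(2B+\mu)$.

**Assumption 2.** Each $\mathcal X_i\subset[-1,1]^{n_i}$ is closed and convex and contains a ball about the origin. The functions are fixed before the run. Each $f_{i,k}$ and each component of $g_{i,k}$ is convex and 1-Lipschitz, and $|g_{i,k}|\le\mathbf 1$.

### 2.3 | Constrained online optimization

Let $F_k(x)=\sum_i f_{i,k}(x_i)$ and $G_k(x)=\sum_i g_{i,k}(x_i)$.

**Assumption 3.** For some $P,\Lambda\ge1$, there are optimal strategies $u_k\in\arg\min\{F_k(x):x\in\mathcal X,\ G_k(x)\le\mathbf 0\}$ and multipliers $\rho_k^*\in[0,\Lambda]^m$ such that
$$\sum_{k<T}\|u_{k+1}-u_k\|\le P,\qquad F_k(x)+\rho_k^{*\top}G_k(x)\ge F_k(u_k)\quad\forall x\in\mathcal X.$$

Slater's condition with a margin independent of $k$ gives such a bound $\Lambda$. The agents know $\mathcal X,T,\tau,P,\Lambda$ and share a random seed. As in [1], the joint decisions $x_k$ are evaluated by
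$$\mathrm{Reg}=\mathbb E\sum_k\big(F_k(x_k)-F_k(u_k)\big),\qquad \mathrm{Reg}^c=\mathbb E\Big\|\Big[\sum_kG_k(x_k)\Big]_+\Big\|.$$

### 2.4 | Bandit feedback

Under *two-point feedback*, an agent chooses its decision $x$, a unit vector $e$, and a radius $\delta$. It observes $f_{i,k}$ and $g_{i,k}$ at $x\pm\delta e\in\mathcal X_i$ and, as in [1], the value $g_{i,k}(x)$.

Under *$Q$-query feedback*, it obtains values and subgradients at $Q$ adaptively chosen points after deciding. This includes two-point feedback when $Q\ge3$. Under *full information*, it sees both functions after deciding.

**Lemma 1.** *Under Assumption 2, two-point feedback can simulate the following oracle with total variation error at most $1/T$ over the run. Agent $i$ names a point $x\in\mathcal X_i$ and a vector $d$. Its actual decision is within $\tilde O(1/T)$ of $x$, and it observes its constraint value there. For each $\varphi\in\{f_{i,k},[g_{i,k}]_1,\dots,[g_{i,k}]_m\}$, it also observes $\nabla\varphi^\top d$. Here $\nabla\varphi$ is a random vector drawn independently of $d$, with $\|\nabla\varphi\|\le2$ and*
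$$\varphi(x')\ge\varphi(x)+\nabla\varphi^\top(x'-x)-\tilde O(1/T)\quad\forall x'\in\mathcal X_i.$$

The proof is given in Appendix A. The simulation changes both performance measures by $\tilde O(1)$, so we work with this oracle. In the upper bounds, $x_k$ is the named point and $\hat G_k$ is the sum of the observed constraint values. The vectors $\nabla F_k$ and $\nabla[G_k]_j$ stack the agents' oracle vectors.

## 3 | DISTRIBUTED BANDIT ALGORITHM WITH COMMUNICATION DELAYS

Divide time into blocks of $\tau$ iterations. One copy of the algorithm handles the odd blocks and another handles the even blocks. Each copy therefore knows all its earlier observations when a block begins.

Within a block, the agents share an anchor $y$ and a price $\rho$, and each agent corrects its part of $y$ using local feedback. Set
$$\theta=\tfrac12\max\{\tau^{-1/4},P^{-1/2}\},\qquad A=C_1\theta\tau,\qquad R=C_2\theta\tau P,\qquad \gamma=\frac1{16R}.$$
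The factors $C_1,C_2=\tilde O(1)$ are chosen sufficiently large, in this order, in the proofs.

**The anchor.** Let $v\in\mathbb R^n$ have density proportional to $e^{-\|v\|/A}$. For a continuous function $W:\mathcal X\to\mathbb R$, define
$$\Phi(W)=\mathbb E_v\min_{u\in\mathcal X}\{W(u)-v^\top u\}.$$
The minimizer $U_W(v)$ is unique almost surely, because the minimum is concave in $v$ and hence differentiable almost everywhere. The anchor and the width in direction $c$ are
$$y=\mathbb E_vU_W(v),\qquad \mathrm{wd}(c)=\mathbb E_v|c^\top(U_W(v)-y)|.$$
The width is a seminorm. By John's theorem, there is a symmetric positive semidefinite matrix $S$ with
$$\|Sc\|\le\mathrm{wd}(c)\le\sqrt n\,\|Sc\|.\tag{1}$$
Let $e_j$ be orthonormal eigenvectors of $S$, with eigenvalues $\sigma_j$.

**The estimators.** Let $\|\ell\|\le1$. From one number $\ell^\top d$, we construct a vector $\hat\ell$ and a function $\hat q$. Use coordinates in the basis $(e_j)$, and write $z=u-y$. Put $K=104n^3$ and $I_t=\{j:K\sigma_j>t\}$. Let $\phi_t(z)$ have coordinates $z_j/\sigma_j$ on $I_t$ and zero elsewhere. Draw $\omega\sim\mathcal N(0,I)$, and choose each of the following cases with probability $1/2$.

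- Take $d=e_j$ for a uniformly random $j$. Set $\hat\ell=2n(\ell^\top d)d$ and $\hat q=0$.
- Take $d=S\omega$ and $\zeta=|\ell^\top d|$. Set $\hat\ell=0$ and, with $0/0=0$,
$$\hat q(u)=\int_0^\zeta\frac{(\omega^\top\phi_t(z))^2-\|\phi_t(z)\|^2}{\|\phi_t(z)\|}\,dt-2\sum_{j\notin I_{2\zeta}}|z_j|.\tag{2}$$

The vectors $\ell_k$ below have norm at most $L=9n^2m$. We apply the construction to $\ell_k/L$ and multiply both outputs by $L$.

**The local correction.** In the original coordinates, define
$$\Psi_t(\Sigma)=\frac{(1+1/\tau)^{-t}}{T}\sum_{j=1}^n\cosh\Big(\frac{\Sigma_j}{13n\sqrt\tau}\Big).$$
This function is separable, so each agent can compute its own part of the gradient.

**ALGORITHM 1** Anchored primal-dual algorithm (one copy).

Initialize $\beta=1/\Lambda$, $W=0$, and $\rho=\mathbf 1/(16m)$. For each block:

1. Compute $y$ and $S$ from $W$, and set $\Sigma=0$.
2. At each iteration $k$, draw a common direction $d_k$ as above. Agent $i$ queries along its part $d_{k,i}$. Independently, put $k$ in $\mathcal K_0$ with probability $\theta$ and in $\mathcal K_1$ otherwise.
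3. If $k\in\mathcal K_0$, set $w_k=0$ and $x_k=y$, and define
$$\ell_k=\beta\nabla F_k+\sum_{j:[\hat G_k]_j>0}\nabla[G_k]_j.$$
4. If $k$ is the block's $t$th iteration in $\mathcal K_1$, set $w_k=-\nabla\Psi_t(\Sigma)$ and $x_k=\Pi_{\mathcal X}(y+w_k)$. Obtain $\nu_k$ by normalizing each agent's nonzero part of $y+w_k-x_k$ to unit length. Define
$$\nabla_k=\beta\nabla F_k+\sum_j\rho_j\nabla[G_k]_j,\qquad \ell_k=\nabla_k+6n\nu_k.$$
Agent $i$ sets $\hat\nabla_{k,i}=2n(\nabla_{k,i}^\top d_{k,i})d_{k,i}$ in the eigenvector case and $\hat\nabla_{k,i}=0$ otherwise. Add to $\Sigma$ the vector
$$a_k=\hat\nabla_k+6n\nu_k+\theta(x_k-y).$$
5. Once the block's observations have arrived, construct $(\hat\ell_k,\hat q_k)$ from $\ell_k^\top d_k$. With sums restricted to the block, set
$$h(u)=\sum_{k\in\mathcal K_1}\big(\hat\ell_k^\top(u-y)+\theta\hat q_k(u)\big)+\sum_{k\in\mathcal K_0}\big(12\hat\ell_k^\top(u-y)+6\hat q_k(u)\big).$$
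With $M=2A(n+\log T)$ and $\Gamma=\sum_k\hat G_k$, update
$$W(u)\leftarrow\min_{u'\in\mathcal X}\{W(u')+h(u')+M\|u-u'\|\},\qquad \rho_j\leftarrow\rho_je^{\gamma\Gamma_j}.\tag{3}$$
6. If $\|\rho\|_1\ge1/4$, start a new *epoch*: halve $\beta$ and reset $W$ and $\rho$.

Every price used satisfies $\|\rho\|_1<1/4$. Hence $\|\nabla_{k,i}\|\le3$, $\|\hat\nabla_{k,i}\|\le6n$, and $\|a_k\|_\infty\le13n$. Since $\sum_je_je_j^\top=I$, the vector $\hat\nabla_k$ is an unbiased estimate of $\nabla_k$.

## 4 | CONVERGENCE ANALYSIS

Call a function a *ridge* with vector $c$ if it equals $c^\top(u-y)$ or $\pm|c^\top(u-y)|$. A *ridge mixture* is an integral $h=\int h_\alpha\,d\pi(\alpha)$ of ridges against a positive measure. For a given representation, put
$$\mathrm{lip}(h)=\int\|c_\alpha\|\,d\pi,\qquad \mathrm{wd}(h)=\int\mathrm{wd}(c_\alpha)\,d\pi,\qquad \mathrm{av}(h)=\mathbb E_vh(U_W(v)).$$

**Lemma 2.** *If $h$ is a ridge mixture with $\mathrm{lip}(h)\le A/2$, then*
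$$\Phi(W+h)-\Phi(W)\ge\mathrm{av}(h)-4\,\mathrm{lip}(h)\,\mathrm{wd}(h)/A.$$

Neither $W$ nor $h$ needs to be convex. This matters because the estimator (2) is not convex.

**Lemma 3.** *For $\|\ell\|\le L$, the estimators satisfy the following.*

1. *$\mathbb E\hat\ell=\ell$, and $\mathbb E\hat q(u)\le|\ell^\top(u-y)|$ for every $u$.*
2. *$\|\hat\ell\|\le2nL$, and $\hat q$ is a ridge mixture with $\mathrm{lip}(\hat q)=\tilde O(1+\|\omega\|^2)$.*
3. *$\mathbb E[\mathrm{wd}(\hat\ell)+\mathrm{wd}(\hat q)]\le\tilde O(1)\,\mathbb E[\mathrm{av}(\hat q)]$.*

The last property lets the gain from $\hat q$ pay for the error term in Lemma 2.

**Lemma 4.** *For $k\in\mathcal K_1$ and $u\in\mathcal X$,*
$$\ell_k^\top(y+w_k-u)\ge\nabla_k^\top(x_k-u).\tag{4}$$
*In each block, every partial sum of the $a_k$ has norm $\tilde O(\sqrt\tau)$. Moreover, conditionally on the past,*
$$\mathbb E\sum_k\ell_k^\top w_k\le n/T-\theta\,\mathbb E\sum_k\|x_k-y\|^2.\tag{5}$$

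Lemmas 2–4 are proved in Appendix A. Next, we bound the weighted Lagrangian
$$H_k(x,\rho)=\beta\big(F_k(x)-F_k(u_k)\big)+\rho^\top G_k(x).$$
Below, $y$ and $\rho$ always refer to the block containing $k$.

**Lemma 5.** *Under Assumptions 1–3 and for sufficiently large $C_1$, every epoch satisfies, conditionally on its start,*
$$\mathbb E\sum_k\Big[H_k(x_k,\rho)+\theta\rho^\top|G_k(y)|+\frac\theta2\|x_k-y\|^2\Big]\le\tilde O(\theta\tau P).\tag{6}$$
*The bound does not depend on $C_2$.*

The proof is given in Appendix B. The two extra terms on the left pay for holding the price fixed during a block.

**Theorem 1.** *Under Assumptions 1–3 and two-point feedback, Algorithm 1 achieves*
$$\max\{\mathrm{Reg}/\Lambda,\ \mathrm{Reg}^c\}=\tilde O\big(\tau\sqrt P+\tau^{3/4}P\big).$$

**Theorem 2.** *Under Assumptions 1–3 and full information, there is an algorithm with*
$$\max\{\mathrm{Reg}/\Lambda,\ \mathrm{Reg}^c\}=\tilde O\big(\tau\sqrt P+\tau^{1/2}P\big).$$

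The proofs are given in Appendix C.

The exponent $3/4$ arises as follows. Local corrections reduce a block's gradient sum from $\tau$ to about $\sqrt\tau$. The resulting relative error $\sqrt\tau/A$ in Lemma 2 must be covered by the weight $\theta$ on $\hat q_k$. Since $A$ is about $\theta\tau$, this requires $\theta\gtrsim\tau^{-1/4}$. Each unit of path length then costs about $A\gtrsim\tau^{3/4}$.

## 5 | WORST-CASE EXAMPLES

Consider two agents whose messages take exactly $\tau$ iterations. During a block, neither learns anything sent by the other in that block. The scalar decisions $s_1,s_2$ lie in $[-1,1]$. Symbols introduced here are local to this section and Appendix D.

**Example 1 (the price follows the demand).** Let $J=\lfloor P\rfloor$, and draw independent uniform signs $d_1,\dots,d_J$. Define
$$p_1=\tfrac12,\qquad p_{b+1}=p_b+J^{-1/2}p_b(1-p_b)d_b.$$
In block $b$, agent 1 has cost $p_bs_1$ and constraint function $-s_1$. Agent 2 has zero cost and constraint function $d_b/2$. After block $J$, keep the demand $d_J/2$ and use the price $p_{J+1}$.

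**Example 2 (a trend that neither agent can see).** Independently in each block, draw $\xi_1\sim\mathcal N(0,I_\tau)$ and put $g=\mathbf 1^\top\xi_1/\sqrt\tau$. Set
$$\xi_2=\begin{cases}\xi_1-2g\mathbf 1/\sqrt\tau,&|g|\le1,\\ \xi_1,&|g|>1,\end{cases}\qquad c_{i,k}=\frac{\tanh\xi_{i,k}}{64}.$$
Agent $i$ has cost $-(\frac12+c_{i,k})s_i$ and constraint function $s_i$.

The reflection preserves Gaussian measure, so each agent sees independent, centred coefficients. Nevertheless, the differences $c_{1,k}-c_{2,k}$ have a common sign throughout a block.

**Example 3 (a penalty that queries cannot find).** Group the blocks of Example 2 into phases of $J=\lceil\sqrt\tau\rceil$ blocks. In each phase, let $\chi\in\{-1,1\}$ be the sign of $\sum_k(c_{1,k}-c_{2,k})$, with ties broken arbitrarily.

Give agent 1 another variable $z\in[-1,1]^{m_0}$, where $m_0\ge64$ is even, and put $\epsilon=1/(2\sqrt\tau)$. In each block, draw a fresh $a\in\{0,1\}^{m_0}$ by placing a single 1 uniformly and independently in each pair of coordinates. Add the constraints $\epsilon a-z\le\mathbf 0$, where agent 1 holds $-z$ and agent 2 holds $\epsilon a$. Finally, add $\max\{\psi,\psi'\}$ to agent 1's cost, where
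$$\psi(z)=\Big[\frac{\mathbf 1^\top z}{m_0}+\frac{\|z\|_\infty}{4}-\frac{3\epsilon}4\Big]_+,\qquad \psi'(s_1,z)=\frac{2a^\top z}{m_0}-\epsilon+\frac{\epsilon}{10}(1-\chi s_1).$$

The term $\psi'$ keeps the optimal $s_1$ equal to $\chi$ for the whole phase. An agent that saw its entire function could read off $\chi$. An agent making queries needs $a$ to locate this term, and $a$ has been redrawn by the time it arrives.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. For $P\ge1$ and every randomized algorithm on this two-agent network, some instance satisfying Assumptions 1–3 with $\Lambda=1$, and Slater's condition with margin $1/4$, obeys the applicable bound below.*

1. *Under full information, with $T\ge\tau P$, $n=2$, and $m=1$,*
$$\max\{\mathrm{Reg},\mathrm{Reg}^c\}\ge c\big(\tau\sqrt P+\tau^{1/2}P\big).$$
2. *Under $Q$-query feedback, with $T\ge\tau^{3/2}P$, $m_0=2\lceil C\log(2Q\tau)\rceil$, $n=m_0+2$, and $m=m_0+1$,*
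$$\max\{\mathrm{Reg},\mathrm{Reg}^c\}\ge c\big(\tau\sqrt P+\tau^{3/4}P/\sqrt{m_0}\big).$$

Larger $n$ and $m$ are covered by adding unused variables and constant negative constraints. The next statement explains why we strengthen the Slater condition of [1].

**Proposition 1.** *Suppose the multiplier bound is replaced by Slater's condition with no uniform margin. Then every two-point algorithm has worst-case regret $\Omega(\sqrt T)$, even for $N=m=P=1$ and $n=2$.*

Both statements are proved in Appendix D.

## 6 | CONCLUSION

With bounded multipliers and a known path budget, the horizon enters regret and violation only through logarithms. For long horizons, and up to the factors hidden in $\tilde O$, the optimal rate is $\tau\sqrt P+\tau^{3/4}P$ with two-point feedback and $\tau\sqrt P+\tau^{1/2}P$ with full information. The separating example needs order $\log\tau$ variables and constraints. When their numbers are fixed, our bounds leave the bandit exponent between $1/2$ and $3/4$. Determining that exponent, and attaining Theorem 1 with efficient computation and short messages, remain open.

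## APPENDIX A: PROOFS OF LEMMAS 1–4

**Proof of Lemma 1.** Let $\mathcal X_i$ contain the ball of radius $r$ about the origin. Draw $\xi$, and one $\xi'$ for each $\varphi$, independently and uniformly from the unit ball. Play
$$\hat x=(1-1/T)x+r\xi/(2T).$$
Define $\nabla\varphi$ as the gradient at $\hat x$, which exists almost surely, plus $\xi'/T$. This vector has the stated properties.

If $d=0$, report zero. Otherwise, put $e=d/\|d\|$, take $\delta<r/(2T)$, and report
$$\|d\|\Big(\frac{\varphi(\hat x+\delta e)-\varphi(\hat x-\delta e)}{2\delta}+\frac{e^\top\xi'}T\Big).$$
By convexity, both the quotient and $\partial_e\varphi(\hat x)$ lie between $\partial_e\varphi(\hat x-\delta e)$ and $\partial_e\varphi(\hat x+\delta e)$.

Translating the uniform law on a ball of radius $r'$ by a distance $t$ changes it by at most $nt/r'$ in total variation. Applied to $\hat x$, this bounds the expected gap between the two outer derivatives by $O(nT\delta/r)$. Applied to $\xi'/T$, it then bounds the total variation error of the report by $O(n^2T^2\delta/r)$. Sum over all reports and choose $\delta$ sufficiently small. □

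**Proof of Lemma 2.** First let $h$ be one ridge with vector $c$. Put $u^+=U_{W+h}(v)$ and $u'=U_W(v+2c)$. Adding their optimality inequalities gives
$$h(u^+)-h(u')+2c^\top(u^+-u')\le0.$$
Since $|h(u^+)-h(u')|\le|c^\top(u^+-u')|$, this forces $c^\top u^+\le c^\top u'$. Arguing likewise for $v-2c$, we obtain
$$c^\top U_W(v-2c)\le c^\top U_{W+h}(v)\le c^\top U_W(v+2c).$$

A shift by $\pm2c$ changes the density of $v$ by a factor between $e^{-2\|c\|/A}$ and $e^{2\|c\|/A}$. The expected positive and negative parts of $c^\top(U_{W+h}-y)$ are therefore within these factors of the corresponding quantities for $U_W$. Since $2\|c\|\le A$,
$$\mathbb E_vh(U_{W+h})\ge\mathrm{av}(h)-4\|c\|\,\mathrm{wd}(c)/A.$$
The claim for one ridge follows from $\Phi(W+h)\ge\Phi(W)+\mathbb E_vh(U_{W+h})$.

A general mixture is the average of the ridges $\mathrm{lip}(h)h_\alpha/\|c_\alpha\|$ under the probability measure $\|c_\alpha\|\,d\pi/\mathrm{lip}(h)$. Apply the first case to these ridges and use the concavity of $\Phi$. □

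**Proof of Lemma 3.** By scaling, assume $L=1$, and put $s=\|S\ell\|$. Unbiasedness and the norm bound for $\hat\ell$ are immediate. By (1),
$$\mathbb E\,\mathrm{wd}(\hat\ell)\le\sqrt n\sum_j\sigma_j|\ell_j|\le ns.$$
It remains to study $\hat q$, and we condition on the Gaussian case.

For a symmetric matrix $B$ and a standard Gaussian vector $\xi$,
$$\frac{\phi^\top B\phi}{\|\phi\|}=\sqrt{\pi/2}\;\mathbb E_\xi\big[(\xi^\top B\xi-\operatorname{tr}B)\,|\xi^\top\phi|\big].$$
Taking $B=\omega\omega^\top-I$ represents (2) as a ridge mixture. Here $\xi^\top\phi_t(z)=c_t^\top z$, where
$$\int_0^\infty\|c_t\|\,dt\le K\|\xi\|_1,\qquad \mathrm{wd}(c_t)\le\sqrt n\|\xi\|.$$
The subtracted term in (2) has $\mathrm{lip}\le2n$ and $\mathrm{wd}\le4n^{3/2}\zeta/K$. This proves property 2 and gives $\mathbb E\,\mathrm{wd}(\hat q)=\tilde O(s)$.

If $s=0$, then $\hat q\le0$ and $\mathrm{wd}(\hat q)=0$, so the remaining claims hold. Otherwise, put $\bar\ell=S\ell/s$, and let $\varphi_0$ be the standard normal density. Integration by parts gives
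$$\mathbb E\big[\mathbf 1_{\{\zeta>t\}}(\omega\omega^\top-I)\big]=2(t/s)\varphi_0(t/s)\,\bar\ell\bar\ell^\top.$$
Hence the integral in (2) has expectation
$$\int_0^\infty2(t/s)\varphi_0(t/s)\frac{(\bar\ell^\top\phi_t)^2}{\|\phi_t\|}\,dt.\tag{A1}$$
The fraction is at most $|\bar\ell^\top\phi_t|\le s^{-1}(|\ell^\top z|+\sum_{j\notin I_t}|z_j|)$. Thus (A1) is at most
$$|\ell^\top z|+2\sum_j\varphi_0(K\sigma_j/s)|z_j|.$$
For $x\ge0$,
$$\Pr(2\zeta\ge sx)=2\int_0^\infty\varphi_0(x/2+t)\,dt\ge\sqrt\pi\,\varphi_0(0)e^{-x^2/4}\ge\varphi_0(x).$$
The subtracted term in (2) therefore covers the sum over $j$, proving property 1.

Finally, let $z=U_W(v)-y$. By (1), $\mathbb E_v\|\phi_t\|\le n^{3/2}$. For $t\le s$, it also gives
$$\mathbb E_v|\bar\ell^\top\phi_t|\ge(s-t/K)/s\ge\tfrac12.$$
By the Cauchy–Schwarz inequality, the mean of (A1) over $v$ is at least
$$\frac{s(\varphi_0(0)-\varphi_0(1))}{2n^{3/2}}\ge\frac{s}{13n^{3/2}}.$$
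The subtracted term has mean at most $4n^{3/2}s/K=s/(26n^{3/2})$. Accounting for the probability of the Gaussian case gives $\mathbb E\,\mathrm{av}(\hat q)\ge s/(52n^{3/2})$, which proves property 3. □

**Proof of Lemma 4.** The projection property for each agent gives $\nu_k^\top(x_k-u)\ge0$ and $(x_k-y)^\top w_k\ge\|x_k-y\|^2$. If each agent's part of a vector $c$ has norm at most $6n$, then $(c+6n\nu_k)^\top(y+w_k-x_k)\ge0$. Consequently,
$$(c+6n\nu_k)^\top(y+w_k-u)\ge c^\top(x_k-u).$$
Taking $c=\nabla_k$ proves (4). Taking $c=\hat\nabla_k$ and $u=y$ shows that $a_k^\top w_k\ge-\tilde O(1)$.

For $|q|\le1$, we have $\cosh(p+q)\le(1+q^2)\cosh p+q\sinh p$. Hence
$$\Psi_t(\Sigma+a_k)\le\Psi_{t-1}(\Sigma)-a_k^\top w_k.$$
After any number $t$ of steps, it follows that $\Psi_t(\Sigma)+\sum_ka_k^\top w_k\le n/T$. Thus $\Psi_t(\Sigma)=\tilde O(\tau)$, which implies $\|\Sigma\|=\tilde O(\sqrt\tau)$. It also follows that $\sum_ka_k^\top w_k\le n/T$. Averaging $a_k$ over $d_k$ gives $\ell_k+\theta(x_k-y)$, proving (5). □

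## APPENDIX B: PROOF OF LEMMA 5

Whether a block belongs to the epoch is known when that block starts. We may therefore sum conditional inequalities over the epoch's blocks.

**Step 1: one iteration.** Let $\varepsilon=\tilde O(1/T)$ cover the oracle errors. Define
$$E_k=\max_{\rho'\in[0,1]^m}H_k(y,\rho'),\qquad Z_k=\ell_k^\top(y-u_k),$$
$$D_k=E_k-H_k(x_k,\rho)+\ell_k^\top w_k+\varepsilon.\tag{B1}$$
Since $\beta\rho_k^*\in[0,1]^m$, we have $E_k\ge0$. Moreover,
$$D_k\ge E_k-H_k(y,\rho)\ge\rho^\top|G_k(y)|\ge0.\tag{B2}$$
The first inequality is immediate on $\mathcal K_0$ and follows from (4) with $u=y$ on $\mathcal K_1$. The second uses $\rho_j\le1/2$.

For every $\rho'\ge\mathbf 0$, feasibility gives $H_k(u_k,\rho')\le0$. Using (4) with $u=u_k$ on $\mathcal K_1$, and the definition of $\ell_k$ on $\mathcal K_0$, we obtain
$$Z_k\ge E_k-D_k\quad(k\in\mathcal K_1),\qquad Z_k\ge E_k-\varepsilon\quad(k\in\mathcal K_0).\tag{B3}$$

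**Step 2: the potential over one block.** Put $X=\sum_k\|x_k-y\|^2$. We show that
$$\mathbb E[\Phi(W+h)-\Phi(W)]\ge-\tfrac\theta2\,\mathbb EX-\tilde O(1/T).\tag{B4}$$
Write $h=h'+h''$, where $h'(u)=c^\top(u-y)$ and $c=\sum_{k\in\mathcal K_1}\hat\ell_k$.

On $\mathcal K_1$, the vectors $\hat\ell_k+\theta(x_k-y)-a_k$ are martingale differences of norm $\tilde O(1)$. Apply Azuma's inequality to their sum and to $|\mathcal K_0|$, and a Gaussian tail bound to each $\omega$. By Lemmas 3 and 4, with probability at least $1-T^{-6}$,
$$\|c\|\le B_0+\theta\sqrt{\tau X},\qquad \mathrm{lip}(h'')=\tilde O(\theta\tau),$$
where $B_0=\tilde O(\sqrt\tau)$ is deterministic. For large $C_1$, both $\mathrm{lip}(h')$ and $\mathrm{lip}(h'')$ are then at most $A/4$.

If $\|c\|\le2B_0$, then $\|c\|\,\mathrm{wd}(c)\le2B_0\sum_{\mathcal K_1}\mathrm{wd}(\hat\ell_k)$. Otherwise, $\|c\|\le2\theta\sqrt{\tau X}$, and so
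$$\|c\|\,\mathrm{wd}(c)\le2\sqrt n\|c\|^2=\tilde O(\theta^2\tau X).$$
Our choice of $\theta$ gives $\sqrt\tau\le4\theta^2\tau$. Apply Lemma 2 to $2h'$ and $2h''$, and average using the concavity of $\Phi$. With $b_k=\mathrm{wd}(\hat\ell_k)+\mathrm{wd}(\hat q_k)$, this yields
$$\Phi(W+h)-\Phi(W)\ge\mathrm{av}(h)-\frac{\tilde O(1)}{C_1}\Big(\theta\sum_{\mathcal K_1}b_k+\sum_{\mathcal K_0}b_k+\theta X\Big),\tag{B5}$$
where the hidden factor does not depend on $C_1$.

On the exceptional event, the left side is at least $\mathrm{av}(h)-2\sup|h|$. Since $\mathbb E\sup|h|^2=\tilde O(\tau^2)$, this event costs $\tilde O(1/T)$ in expectation.

Linear ridges have average zero by the definition of $y$. Hence
$$\mathrm{av}(h)=\theta\sum_{\mathcal K_1}\mathrm{av}(\hat q_k)+6\sum_{\mathcal K_0}\mathrm{av}(\hat q_k).$$
By Lemma 3, its expectation covers the $b_k$ terms in (B5) for a sufficiently large $C_1=\tilde O(1)$. This proves (B4).

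**Step 3: comparison with the optimal path.** Let $\bar u$ be the block's first optimal strategy, and let $p$ be the optimal path length within the block. Summation by parts and Lemma 4 give
$$\Big|\mathbb E\sum_{\mathcal K_1}\ell_k^\top(u_k-\bar u)\Big|=\Big|\mathbb E\sum_{\mathcal K_1}\big(a_k-\theta(x_k-y)\big)^\top(u_k-\bar u)\Big|=\tilde O(\theta\tau p).$$
The remaining terms of $h$ have expected total weight $O(\theta\tau)$, and $\|u_k-\bar u\|\le p$. Property 1 of Lemma 3 therefore gives
$$-\mathbb Eh(\bar u)\ge\mathbb E\Big[\sum_{\mathcal K_1}(Z_k-\theta|Z_k|)+\sum_{\mathcal K_0}(12Z_k-6|Z_k|)\Big]-\tilde O(\theta\tau p).$$

Both summands increase with $Z_k$. By (B3), they are at least $(1-\theta)E_k-(1+\theta)D_k$ and $6E_k-18\varepsilon$, respectively. Each $E_k$ is determined before the block's labels are drawn. Since $(1-\theta)^2+6\theta\ge1+4\theta$ and $D_k\ge0$,
$$-\mathbb Eh(\bar u)\ge\mathbb E\sum_k\big[(1+4\theta)E_k-(1+\theta)D_k-18\varepsilon\big]-\tilde O(\theta\tau p).\tag{B6}$$

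**Step 4: summation over the epoch.** Let $W^+$ be the function produced by (3), and let $\bar u^+$ be the next block's comparison point. For the last block, take $\bar u^+=\bar u$. Then
$$W^+(\bar u^+)\le W(\bar u)+h(\bar u)+M\|\bar u^+-\bar u\|,$$
$$\Phi(W^+)\ge\Phi(W+h)-2\sqrt n\,\mathbb E[\|v\|-M]_+.$$
Because $\mathbb Ee^{\|v\|/(2A)}=2^n$, the last expectation is at most $2A/T$. Also, $\Phi(0)\ge-n^{3/2}A$, and $\Phi(W)\le W(u)$ for all $u$ because $\mathbb Ev=0$. Telescoping gives
$$\sum_{\text{blocks}}\big[\Phi(W+h)-\Phi(W)-h(\bar u)\big]\le\tilde O(AP).$$

Insert (B4) and (B6), and use $(1+\theta)/(1+4\theta)\le1-\theta$, which holds for $\theta\le1/2$. With sums now over the epoch,
$$\mathbb E\sum_k\big[E_k-(1-\theta)D_k\big]\le\frac\theta2\,\mathbb E\sum_k\|x_k-y\|^2+\tilde O(\theta\tau P).\tag{B7}$$
By (B1),
$$H_k(x_k,\rho)+\theta D_k=E_k-(1-\theta)D_k+\ell_k^\top w_k+\varepsilon.$$
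Combining this identity with (5), (B2), and (B7) proves (6). □

## APPENDIX C: PROOFS OF THEOREMS 1 AND 2

**Proof of Theorem 1.** It suffices to treat one copy. In each block, $|\Gamma_j|\le N\tau$. The Cauchy–Schwarz inequality and Assumption 2 give
$$\Gamma_j^2\le\tilde O(\tau)\sum_k\big(|[G_k(y)]_j|+\|x_k-y\|^2+1/T\big).$$
Since $\theta^2P\ge1/4$, we have $\gamma\tau\le\theta/(4C_2)$. For large $C_2$, the inequality $e^t\le1+t+t^2$ for $|t|\le1$ shows that the updated price $\rho^+$ satisfies
$$\frac{\|\rho^+\|_1-\|\rho\|_1}{\gamma}\le\sum_k\Big[\rho^\top G_k(x_k)+\theta\rho^\top|G_k(y)|+\frac\theta2\|x_k-y\|^2+\tilde O(1/T)\Big].$$

Let $\mathcal R_j$ be the realized regret in epoch $j\ge0$, whose cost weight is $2^{-j}/\Lambda$. Sum over that epoch and apply Lemma 5. For sufficiently large $C_2$, conditionally on the epoch starting,
$$\frac{2^{-j}}\Lambda\,\mathbb E\mathcal R_j+16R\Big(\mathbb E\|\rho_{\rm end}\|_1-\frac1{16}\Big)\le R.$$
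Let $\pi_j$ be the probability that epoch $j$ starts, allowing the last epoch to be empty. Another epoch starts exactly when $\|\rho_{\rm end}\|_1\ge1/4$. Unconditionally, therefore,
$$\mathbb E\mathcal R_j\le2\Lambda R\,(2^j\pi_j-2^{j+1}\pi_{j+1}),\qquad \sum_{j<J}\mathbb E\mathcal R_j\le2\Lambda R\,(1-2^J\pi_J).$$

The expected total regret is at most $2\Lambda R$. The regret over any set of iterations is at least $-\tilde O(T)$, so $\pi_J\le2^{-J}\tilde O(T)$. The expected number of epochs is thus $\tilde O(1)$.

Every final price is at most $e/4<1$. By (3), each component of $\sum_k\hat G_k$ over an epoch is at most $\gamma^{-1}\log(16m)$. Hence $\mathrm{Reg}^c=\tilde O(R)$. Finally, $\theta\tau P\le\tau\sqrt P+\tau^{3/4}P$. □

**Proof of Theorem 2.** Sellke [11] proved that points can be selected online from a sequence of convex sets in $\mathbb R^n$ with total movement at most $n$ times the offline minimum from the same starting point. Apply this to the sets of optimal strategies. We may then assume that $u_k$ is computable from the functions up to iteration $k$ and has path length $\tilde O(P)$.

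Modify Algorithm 1 as follows. Take $\theta=1/(2\sqrt P)$, put every iteration in $\mathcal K_1$, and use exact subgradients with $\hat\nabla_k=\nabla_k$. Let $y$ be the last optimal strategy of the copy's previous block, or zero initially. Lemma 4 and (B1)–(B3) still hold.

Let $p$ be the path length from $y$ through the current block's optimal strategies. These lengths sum to $\tilde O(P)$. Lipschitz continuity gives $\sum_kE_k=\tilde O(\tau p)$. Summation by parts gives
$$\sum_k(E_k-D_k)\le\sum_k\big(a_k-\theta(x_k-y)\big)^\top(y-u_k)\le\tilde O\big((\sqrt\tau+\theta\tau)p\big).$$
Since $E_k-(1-\theta)D_k=(1-\theta)(E_k-D_k)+\theta E_k$, inequalities (B7) and (6) hold with $\theta\tau P$ replaced by $(\sqrt\tau+\theta\tau)P$. The proof of Theorem 1 now applies with $R=C_2(\sqrt\tau+\theta\tau)P$. □

## APPENDIX D: PROOFS OF THEOREM 3 AND PROPOSITION 1

**Proof of Theorem 3.** Each example is drawn independently of the algorithm. It suffices to bound the average of $\mathrm{Reg}+\mathrm{Reg}^c$ from below. Assumption 2 is immediate from the formulas. Slater points with margin $1/4$ are $s_1=3/4$ in Example 1, and $s_1=s_2=-1/2$ with $z=\frac34\mathbf 1$ in the others.

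*Example 1.* The optimal decision is $s_1=d_b/2$, with multiplier $p_b\in(0,1)$ and path length at most $J-1$. Let $\Gamma_b$ be the sum of the constraint values in block $b$. The regret in that block is $-p_b\Gamma_b$. Adding $p_{J+1}$ times the total constraint value gives
$$\mathbb E[\mathrm{Reg}+\mathrm{Reg}^c]\ge\sum_{b\le J}\mathbb E[(p_{J+1}-p_b)\Gamma_b].$$

The prices form a martingale, and $\Gamma_b$ does not depend on later signs. Agent 1's decisions in block $b$ are independent of $d_b$. The $b$th summand therefore equals
$$\mathbb E[(p_{b+1}-p_b)\Gamma_b]=\frac{\tau}{2\sqrt J}\,\mathbb E[p_b(1-p_b)].$$
Furthermore,
$$\mathbb E[p_{b+1}(1-p_{b+1})]\ge\Big(1-\frac1{4J}\Big)\mathbb E[p_b(1-p_b)].$$
Thus $\mathbb E[p_b(1-p_b)]\ge3/16$ for $b\le J$, and the sum is at least $3\tau\sqrt J/32$.

*Example 2.* Let $Y=\sum_k(c_{1,k}-c_{2,k})$ over one block. This variable is symmetric, and all its summands have the same sign.

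The residual $\xi_{1,k}-g/\sqrt\tau$ is a centred Gaussian of variance at most one, independent of $g$. With probability bounded below by an absolute constant, its absolute value is at most one and $1/2\le|g|\le1$. In that event, $|c_{1,k}-c_{2,k}|\ge\operatorname{sech}^2(2)/(64\sqrt\tau)$. Hence
$$\mathbb E|Y|\ge c_0\sqrt\tau\tag{D1}$$
for an absolute constant $c_0>0$.

Let $\chi$ be the sign of $Y$. The point $(\chi,-\chi)$ is optimal throughout the block, with multiplier $\frac12+c_{2,k}$. Every decision satisfies
$$F_k(x)-F_k(u_k)+\tfrac12(s_1+s_2)\ge\chi(c_{1,k}-c_{2,k})-c_{1,k}s_1-c_{2,k}s_2.\tag{D2}$$
Each $c_{i,k}$ is centred and independent of agent $i$'s information when it decides. The last two terms thus have mean zero.

Use $1+\lfloor P/3\rfloor$ blocks, which fit within the horizon and the path budget. Afterwards, set $c_{i,k}=0$ and retain the optimal strategy. Summing (D2) and using (D1) gives a lower bound $c_0\sqrt\tau P/3$. Together with Example 1, this proves part 1.

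*Example 3.* We first verify optimality. We have $a^\top a=m_0/2$ and $|c_{1,k}-c_{2,k}|\le\epsilon/16$. Bounding the maximum in the cost below by $\psi'$ gives
$$\begin{aligned}
&F_k(x)+(\tfrac12+c_{2,k})(s_1+s_2)+\frac2{m_0}a^\top(\epsilon a-z)\\
&\qquad\ge-(c_{1,k}-c_{2,k})s_1+\frac\epsilon{10}(1-\chi s_1)\ge-\chi(c_{1,k}-c_{2,k}).
\end{aligned}$$
Equality holds at the feasible point $(s_1,z,s_2)=(\chi,\epsilon a,-\chi)$, where $\psi=\psi'=0$. This point is therefore optimal, with multipliers in $[0,1]$. Each phase adds at most $J\epsilon\sqrt{m_0}+3\le2\sqrt{m_0}$ to the path length.

Since $\psi\ge0$, inequality (D2) remains valid. The block sums $Y_1,\dots,Y_J$ in a phase are independent and symmetric. Khintchine's inequality, the Cauchy–Schwarz inequality, and (D1) give
$$\mathbb E\sum_k\chi(c_{1,k}-c_{2,k})=\mathbb E\Big|\sum_bY_b\Big|\ge\sqrt{J/2}\;\mathbb E|Y|\ge\frac{c_0}{\sqrt2}\tau^{3/4}.\tag{D3}$$

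It remains to control the last two terms of (D2). Condition on all earlier phases and on the algorithm's seed. Consider a modified run in which $\max\{\psi,\psi'\}$ is replaced by $\psi$ throughout the current phase. No observation in this run involves $\chi$, so those two terms have mean zero as before. Moreover, agent 1's query points in each block are independent of that block's $a$.

For any fixed $z$, Hoeffding's inequality gives
$$\Pr\Big(\frac{2a^\top z-\mathbf 1^\top z}{m_0}>\frac{\|z\|_\infty}4\Big)\le e^{-m_0/64}.$$
Outside this event, $\psi'\le\psi-\epsilon/20$, so the two costs agree in a neighbourhood of the query. The actual and modified runs therefore coincide throughout the phase, except with probability at most $QJ\tau e^{-m_0/64}$.

In the actual run, the expected sum of the last two terms of (D2) thus has absolute value at most $Q(J\tau)^2e^{-m_0/64}$. For a sufficiently large absolute constant $C$, this is less than half the right side of (D3).

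Use $\lfloor P/(2\sqrt{m_0})\rfloor$ phases, which fit within $\tau^{3/2}P$ iterations. Afterwards, set $c_{i,k}=0$ and retain $a$ and $\chi$. If there is at least one phase, summing (D2) gives a lower bound of order $\tau^{3/4}P/\sqrt{m_0}$. If there is none, this bound already follows from Example 1. Embedding Example 1 in the same dimensions and taking the worse instance proves part 2. □

**Proof of Proposition 1.** Let $(s,z)\in[-1,1]\times[-\frac12,\frac12]$ and $\eta=T^{-4}$. Draw independent uniform signs $c_k$ and independent uniform points $\zeta_k\in[0,1/(2T)]$. Let $\chi$ be the sign of $\sum_kc_k$, and set
$$f_k(s,z)=-c_ks,\qquad g_k(s,z)=\max\{|z-\zeta_k|,\eta|s-\chi|\}-\eta^2.$$
Slater's condition holds at every iteration. Feasible points satisfy $|s-\chi|\le\eta$ and $|z-\zeta_k|\le\eta^2$. Hence the optimal path length is at most one, and the optimal total cost is at most $-|\sum_kc_k|+\eta T$.

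Consider the run in which the second entry of the maximum is removed. Its expected total cost is zero. Its three query points at iteration $k$ are independent of $\zeta_k$. The probability that any query in the run has $|z-\zeta_k|\le2\eta$ is therefore at most $24T^{-2}$. Outside that event, it coincides with the actual run. The average regret is thus at least
$$\mathbb E\Big|\sum_kc_k\Big|-O(1)\ge\sqrt{T/2}-O(1).\qquad\square$$
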